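# ALMOST EVERYWHERE CONSISTENCY OF REGRESSION ESTIMATES WITH STAR-SHAPED KERNELS, AND STEIN'S PROBLEM IN THE PLANE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ordinary and recursive kernel regression estimates are studied for bounded probability kernels that are nonincreasing along rays, with regularly decreasing bandwidths. They are consistent almost everywhere, for all design densities and all integrable responses, if and only if the maximal operator of the kernel is of weak type (1,1). This is proved to hold under Parzen's tail condition. Without that condition it fails, in every dimension $p\ge2$, for the indicator of a symmetric star-shaped set. The construction gives a negative answer, already in the plane, to Stein's question whether the rough maximal operator $M_\Omega$ is of weak type (1,1) for every integrable $\Omega$.

*Key words and phrases:* Kernel Estimate; Recursive Estimate; Almost Everywhere Consistency; Rough Maximal Operator; Weak Type Inequality

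## 1. Introduction

Suppose that a random vector $X$ in $R^p$ has a density $g$, that $E|Y|<\infty$, and that $R(x)=E\{Y\mid X=x\}$ is to be recovered from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. Put $K_h(x)=h^{-p}K(x/h)$. Greblicki and Krzyżak (1980) examined the estimates

$$\hat R_n(x)=\frac{\sum_{i=1}^nY_iK_{h(n)}(x-X_i)}{ng(x)},\qquad \tilde R_n(x)=\frac{\sum_{i=1}^nY_iK_{h(i)}(x-X_i)}{ng(x)},\tag{1}$$

which use $g$, and the estimates

$$\hat S_n(x)=\frac{\sum_{i=1}^nY_iK_{h(n)}(x-X_i)}{\sum_{i=1}^nK_{h(n)}(x-X_i)},\qquad \tilde S_n(x)=\frac{\sum_{i=1}^nY_iK_{h(i)}(x-X_i)}{\sum_{i=1}^nK_{h(i)}(x-X_i)},\tag{2}$$

which do not (here $0/0=0$). They proved consistency at points of continuity of $g$, $R$ and the conditional variance. A distribution may have no such points, so one wants consistency at almost every point instead. Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984) obtained it for kernels comparable to radial functions. When $g$ exists, the classical sufficient condition is an integrable nonincreasing radial majorant; see Stein (1970, Chapter III).

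We ask whether it is enough that the weight of an observation does not increase as it moves away from $x$ along a ray. The Borel kernel thus satisfies

$$\int K(x)dx=1,\qquad \sup_xK(x)<\infty,\qquad K(sx)\ge K(x)\ge0\ \text{ for }0\le s\le1.\tag{3}$$

We shall also consider the tail condition

$$\sup_x\|x\|^pK(x)<\infty,\tag{4}$$

a slightly weaker form of the one that Greblicki and Krzyżak took from Parzen (1962). The positive bandwidths satisfy, for some constant $\beta$,

$$h(n)\downarrow0,\qquad nh^p(n)\to\infty,\qquad h(n)\le\beta h(2n).\tag{5}$$

This includes $h(n)=kn^{-\alpha}$ with $0<\alpha<1/p$.

Under (3) and (5) the answer is as follows (Theorem 5). If $p=1$, or if (4) holds, all four estimates are consistent almost everywhere for every distribution of the above kind. For each $p\ge2$ there is a kernel, violating (4), for which all four fail almost everywhere, even with $Y\in\{0,1\}$.

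Behind the negative part lies a problem in real analysis. For an integrable function $\Omega\ge0$ on the unit sphere $S^{p-1}$, let

$$M_\Omega f(x)=\sup_{r>0}r^{-p}\int_{\|z\|<r}\Omega(z/\|z\|)\,|f(x-z)|\,dz.$$

Stein asked whether $M_\Omega$ is always of weak type (1,1). Positive results were given by R. Fefferman (1978) under an entropy condition, by Hudson (1987) for certain monotone $\Omega$ in the plane, by Christ and Rubio de Francia (1988) for $\Omega\in L\log L$, and by Sjögren and Soria (1997) for radial $f$. See also Chen and Ji (2026).

Counterexamples to the general conjecture have recently been announced in the preprints [15] and [16], and [16] also contains a positive planar estimate under a logarithmic condition. We claim no priority for the failure of the conjecture as such. We know these preprints only in part, but we are aware of no earlier counterexample in the plane. Theorem 2 gives one in every dimension $p\ge2$, by an elementary argument. The inequality for kernels satisfying (4) is Theorem 3.

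## 2. Preliminaries

Lebesgue measure is denoted by $|\cdot|$, surface measure on $S^{p-1}$ by $\sigma$, and the circle $R/Z$ by $T$. For $K\ge0$ put

$$M_Kf=\sup_{h>0}K_h*|f|,\qquad \|M_K\|=\sup_{f,\lambda}\frac{\lambda\,|\{M_Kf\ge\lambda\}|}{\|f\|_1},$$

and define $\|M_\Omega\|$ likewise. Weak type (1,1) means that this quantity is finite. For a set $C$ of finite positive measure, $M_C$ is the operator of the kernel $1_C/|C|$. It does not change when $C$ is dilated.

**Lemma 1.** (separated frequencies). *Let $I_1,\dots,I_k$ be arcs of $T$ of lengths at least $\delta$, and let $Q>2/\delta$. Suppose that $|\nu_1|\ell\ge Q$ and $|\nu_{i+1}|\ge Q|\nu_i|$ for $i<k$. Then, for any $\alpha_1,\dots,\alpha_k\in T$ and any interval of length $\ell$, the numbers $s$ such that $\alpha_i+\nu_is\in I_i$ for all $i$ occupy a fraction at least*

$$\Big(1-\frac2{\delta Q}\Big)^k\prod_{i=1}^k|I_i|$$

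*of the interval.*

**Proof.** An interval of length $L$ contains at least $|\nu_i|L-2$ nonoverlapping intervals of length $|I_i|/|\nu_i|$ on which the $i$th condition holds. Apply this with $i=1$, then with $i=2$ inside each resulting interval, and so on. At every step $|\nu_i|L\ge\delta Q$, which gives the assertion.

Fix $d\ge2$ and consider words in the letters $0,1$ of length at most $d$. The length of $v$ is $|v|$, and $v\preceq w$ means that $v$ is a prefix of $w$, possibly equal to it. Words of length $d$ are called *leaves*. The other $2^d-1$ words, including the empty one, form the set $V$.

Given $t\in T$ and points $\varphi_v\in T$, $v\in V$, call a leaf $y$ *open* if

$$\varphi_v-et\in[0,1/2)\quad\text{whenever }e\in\{0,1\}\text{ and }ve\preceq y.$$

Call it *good* if it is open and at least $d/2$ of its letters are zeros.

**Lemma 2.** (existence of a good leaf). *If $0\le t<1$ and the $\varphi_v$ are independent and uniform on $T$, then a good leaf exists with probability at least*

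$$\frac1{4(1+2d\,|t-1/2|)}.$$

*The integral of this bound over $0\le t<1$ equals $\log(1+d)/(4d)$.*

**Proof.** Each leaf is open with probability $2^{-d}$, and at least half of the leaves have $d/2$ or more zeros. So the number $Z$ of good leaves has $EZ\ge1/2$.

The probability that both $\varphi_v$ and $\varphi_v-t$ lie in $[0,1/2)$ is $\eta=|t-1/2|$. Two distinct leaves whose longest common prefix has length $i$ are therefore both open with probability $2^{-i}\eta\,4^{-(d-i-1)}$. There are $2^{i+1}4^{d-i-1}$ such ordered pairs. Hence $EZ^2\le1+2d\eta$, and the bound follows from $P\{Z>0\}\ge(EZ)^2/EZ^2$. The integral is elementary.

**Remark.** This is the usual second moment bound for percolation on a tree; see Lyons (1992). Percolation on trees of directions was applied to Kakeya sets by Bateman and Katz (2008). What matters here is that all vertices share the same $t$. Integration over $t$ then produces a logarithm.

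## 3. Failure of the maximal inequality

Throughout this section $p\ge2$. The idea is to attach a direction to each leaf and a pattern of stripes to each vertex. As the radius of averaging decreases, the patterns become visible one at a time, in dictionary order. At the radius that belongs to an open leaf, each zero of that leaf adds a fixed multiple of the mean value to the average. A good leaf thus gives a gain of order $d$, while its probability is of order at least $(\log d)/d$.

Number the words in dictionary order, every word preceding its extensions. Let $j(v)$ be the number of $v$, so that $j(\emptyset)=0$ and the largest number is $J=2^{d+1}-2$. Put $\delta=1/(6d)$ and choose $Q$ such that

$$Q\ge4/\delta,\qquad \Big(1-\frac2{\delta Q}\Big)^{2^d}\ge\frac12.\tag{6}$$

With $A=Q^{2J+1}$ define

$$N_v=A^{2^{j(v)}},\qquad \omega_v=Q^{2(j(v)-J-1)},\qquad \gamma=A^{-2^{J+1}}.$$

For nonempty words, $Q^{-2J}\le\omega_v\le Q^{-2}$. Define slopes by

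$$b_\emptyset=0,\qquad b_{ve}=b_v+\frac{e+\omega_{ve}}{N_v}\qquad(v\in V,\ e\in\{0,1\}).$$

For a leaf $u$ let $B_u=[b_u,b_u+\gamma]$, and let $B$ be the union of these intervals.

Suppose that $ve\preceq w$, and that either $b=b_w$, or $w$ is a leaf and $b\in B_w$. Then

$$\omega_{ve}\le N_v(b-b_v)-e\le2\omega_{ve}.\tag{7}$$

Indeed, the middle expression equals $\omega_{ve}$ plus a nonnegative remainder, which is at most $2\sum_{i\ge1}A^{-i}\le4/A\le\omega_{ve}$.

By (7), $B\subset[0,1]$. If $b$ and $b'$ belong in the above sense to extensions of $v0$ and $v1$, respectively, then (7) also gives

$$1/2\le N_v|b-b'|\le2.\tag{8}$$

In particular the intervals $B_u$ are disjoint.

For phases $\alpha_v\in T$, to be chosen later, put

$$\varphi_v(x)=\alpha_v+N_v(x_2-b_vx_1)\in T,\qquad x\in R^p,\ v\in V.$$

Let $I=[-\delta,1/2+2\delta]$, an arc of length $\rho=(1+1/d)/2$. Let $F$ be the indicator of the set

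$$\{x:\ x_1\in[0,\delta]\bmod 1,\ \ \varphi_v(x)\in I\text{ for all }v\in V\},$$

and put $m=\delta\rho^{2^d-1}$. A leaf is called open, or good, *at $x$* if it is so for $t=x_1$ and $\varphi_v=\varphi_v(x)$. Finally, for a leaf $y$ put $\ell_y=1/(Q\omega_y)$.

**Lemma 3.** (averages along rays). *Let $y$ be open at $x$, let $v0\preceq y$, and let $u$ be a leaf with $v1\preceq u$. Then for every $a=(1,b,a_3,\dots,a_p)$ with $b\in B_u$,*

$$\frac1{\ell_y}\int_{\ell_y}^{2\ell_y}F(x-sa)\,ds\ge\frac{2^{|v|}m}6.$$

**Proof.** Write $\psi_{we}(x)=\varphi_w(x)-ex_1$ and $I'=[-\delta,1/2+\delta]$. We have $F(x-sa)=1$ as soon as the following hold modulo one:

(i) $\psi_{we}(x-sa)\in I'$ for each of the $d$ nonempty prefixes $we$ of $u$;

(ii) $x_1-s\in[0,\delta]$;

(iii) $\varphi_w(x-sa)\in I$ for each $w\in V$ that is not a prefix of $u$.

Each of these quantities is an affine function of $s$. Call the absolute value of its derivative its frequency. By (7), the frequency in (i) lies between $\omega_{we}$ and $2\omega_{we}$.

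If $we\preceq v$, then $we\preceq y$ and so $\omega_{we}\le\omega_y$. For $0\le s\le2\ell_y$ the value $\psi_{we}(x-sa)$ therefore differs from $\psi_{we}(x)$ by at most $4/Q\le\delta$. Since $y$ is open at $x$, these $|v|$ conditions in (i) hold automatically.

In the other $d-|v|$ conditions in (i) we have $v1\preceq we$, and hence $j(we)>j(y)$. Their frequencies are at least $Q^2\omega_y=Q/\ell_y$ and at most $2Q^{-2}\le1/Q$. Any two of them differ by a factor of at least $Q^2/2\ge Q$.

The frequency in (ii) equals one.

For $w$ as in (iii), let $w'$ be the longest common prefix of $w$ and $u$. By (8), the frequency $N_w|b-b_w|$ is within a factor of two of

$$N_w/N_{w'}=A^{2^{j(w)}-2^{j(w')}}.$$

Since $j(w')<j(w)$, the exponent lies in $[2^{j(w)-1},2^{j(w)})$. Distinct words $w$ thus have distinct positive integer exponents. These frequencies are at least $Q$, and any two differ by a factor of at least $A/4\ge Q$.

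Lemma 1 therefore applies to all the conditions that are not automatic, of which there are at most $2^d$. By (6), the average in question is at least

$$\frac12\,2^{-(d-|v|)}\,\delta\,\rho^{2^d-1-d}=\frac12\,2^{|v|}m\,(1+1/d)^{-d}\ge\frac{2^{|v|}m}6.$$

The lemma is proved.

Now define the star-shaped set

$$C=\{s(1,b,a_3,\dots,a_p):\ 0\le s\le2,\ b\in B,\ 0\le a_3,\dots,a_p\le1\}.$$

In the plane it is a union of $2^d$ thin triangles with a common vertex.

**Theorem 1.** (lower bound for $M_C$). *For all $p\ge2$ and $d\ge2$,*

$$\|M_C\|\ge\frac{\log(1+d)}{50\cdot4^p}.$$

**Proof.** The Jacobian of the parametrization of $C$ is $s^{p-1}$, so $|C|=2^p|B|/p$. Suppose that $y$ is good at $x$. For each $v$ with $v0\preceq y$, the intervals $B_u$ with $v1\preceq u$ make up the fraction $2^{-|v|-1}$ of $B$. These parts of $B$ are disjoint for different $v$. Keeping only $1\le s\le2$ and using Lemma 3, we obtain

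$$\frac1{|C|}\int_CF(x-\ell_yz)\,dz\ \ge\ \frac p{2^p}\sum_{v:\,v0\preceq y}2^{-|v|-1}\,\frac{2^{|v|}m}6\ \ge\ \frac{md}{12\cdot2^p}=:\lambda.\tag{9}$$

Take an integer $D\ge2\max_y\ell_y$. Let $f$ equal $F$ on $[-2D,2D]^p$ and zero elsewhere, and let $G$ be the set of points of $[-D,D]^p$ at which a good leaf exists. Since $C\subset[0,2]^p$, inequality (9) gives $M_Cf\ge\lambda$ on $G$.

Let the phases $\alpha_v$ be independent and uniform. For each fixed $x$, the $\varphi_v(x)$ are then independent and uniform too. Fubini's theorem and Lemma 2 yield

$$E\|f\|_1=m(4D)^p,\qquad E|G|\ge(2D)^p\,\frac{\log(1+d)}{4d}.$$

Consequently

$$\lambda E|G|\ge\frac{\log(1+d)}{48\cdot4^p}\,E\|f\|_1>0.$$

For some choice of the phases we thus have $\lambda|G|>\|f\|_1\log(1+d)/(50\cdot4^p)$. Then $G$ has positive measure, so $\|f\|_1>0$, and the theorem follows.

**Theorem 2.** (Stein's problem and star-shaped windows). *Let $p\ge2$.*

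*(a) There is a nonnegative $\Omega\in L^1(S^{p-1})$ with $\|M_\Omega\|=\infty$.*

*(b) There is a Borel set $W=-W$ of unit volume, star-shaped about the origin, with $\|M_W\|=\infty$.*

**Proof.** By Theorem 1 choose sets $C_i$ of the above form with $\|M_{C_i}\|\ge4^i$, $i\ge1$.

(a) Let $\Gamma_i$ be the cone generated by $C_i$, let $E_i=\Gamma_i\cap S^{p-1}$, and put $\Omega_i=1_{E_i}/\sigma(E_i)$. The set $C_i$ contains the part of $\Gamma_i$ within distance $2$ of the origin, and is contained in the part within distance $2\sqrt p$. Hence $M_{\Omega_i}f\ge p^{-1-p/2}M_{C_i}f$. The function $\Omega=\sum_i2^{-i}\Omega_i$ has integral one, and $\|M_\Omega\|\ge p^{-1-p/2}2^i$ for every $i$.

(b) Dilate $C_i$ to volume $2^{-i}$, and let $W_0=\bigcup_i(C_i\cup-C_i)$. This set is symmetric and star-shaped, and $1/2\le|W_0|\le2$. Hence $M_{W_0}f\ge2^{-i-1}M_{C_i}f$, and $\|M_{W_0}\|\ge2^{i-1}$ for every $i$. Let $W$ be the dilate of $W_0$ of unit volume. This completes the proof.

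## 4. The maximal inequality under the tail condition

We next show that (4) excludes such examples. The proof uses the directional decomposition of Seeger (1996). The additional point is that, in the $L^2$ estimate, one of the two kernel factors is measured in $L^1$ and summed over all dilations first. This allows infinitely many annuli to be added without an entropy condition.

**Theorem 3.** (weak type under the tail condition). *If $K$ satisfies (3) and (4), then*

$$\|M_K\|\le c_p\Big(1+\sup_x\|x\|^pK(x)\Big).$$

**Proof.** For $p=1$, the function $K(x)+K(-x)$ is an integrable even majorant that is nonincreasing in $|x|$, and the result is classical. Let $p\ge2$. After multiplying $K$ by a constant, we may assume that $\int K\le1$ and $\|x\|^pK(x)\le1$. Below, $c$ denotes constants depending only on $p$. By homogeneity and monotone convergence, it is enough to prove $|\{M_Kf>c\}|\le c\|f\|_1$ for bounded $f\ge0$ with compact support.

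*Decomposition.* Put $\Omega_j(\theta)=2^{jp}K(2^j\theta)$ for integers $j$ and $\theta\in S^{p-1}$. The tail bound and monotonicity along rays give

$$0\le\Omega_j\le1,\qquad \sum_j\int\Omega_j\,d\sigma\le c.\tag{10}$$

Fix a smooth function $0\le\eta\le1$, equal to one on $[1,2]$ and supported in $[1/2,4]$. Put

$$\kappa_{ik}(x)=2^{-ip}\eta(2^{-i}\|x\|)\,\Omega_{i-k}(x/\|x\|),\qquad L_k=\sum_i\kappa_{ik}.$$

Then $\|L_k\|_1\le c$. For $2^{k-1}<h\le2^k$ we have $K_h\le2^pK_{2^k}\le2^pL_k$ away from the origin.

The Calderón–Zygmund decomposition gives $f=f_0+\sum_\Delta f_\Delta$, where $|f_0|\le2^p$ and the $\Delta$ are disjoint dyadic cubes with $\sum|\Delta|\le\|f\|_1$. Each $f_\Delta$ is supported in $\Delta$, has integral zero, and satisfies $\|f_\Delta\|_1\le c|\Delta|$. Let $G_l$ be the sum of the $f_\Delta$ over cubes of side $2^l$.

We have $|L_k*f_0|\le c$. Outside the union of the ninefold enlargements of the cubes,

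$$L_k*(f-f_0)=\sum_{s\ge1}\sum_i\kappa_{ik}*G_{i-s}.\tag{11}$$

Fix $s$ and put $\varepsilon=2^{-s/(p+4)}$. Choose a maximal $\varepsilon$-separated set $\{e_\nu\}$ in $S^{p-1}$, and partition the sphere into sets $E_\nu$ lying within distance $\varepsilon$ of $e_\nu$. Let $\kappa^\nu_{ik}$ be the restriction of $\kappa_{ik}$ to directions in $E_\nu$, and put

$$F_k^\nu=\sum_i\kappa_{ik}^\nu*G_{i-s},\qquad a_\nu=\sum_j\int_{E_\nu}\Omega_j\,d\sigma.$$

By (10), $\sum_\nu a_\nu\le c$. Let $P_\nu$ be the Fourier multiplier operator with symbol $\chi(\xi\cdot e_\nu/(\varepsilon\|\xi\|))$, where $0\le\chi\le1$ is smooth, equal to one on $[-2,2]$ and supported in $[-4,4]$. We shall prove that

$$\sum_k\Big\|\sum_\nu P_\nu F_k^\nu\Big\|_2^2\le c\varepsilon\|f\|_1,\tag{12}$$

$$\sum_k\Big\|\sum_\nu(1-P_\nu)F_k^\nu\Big\|_1\le c\varepsilon\|f\|_1.\tag{13}$$

Since $\varepsilon$ decreases geometrically in $s$, these estimates bound the supremum over $k$ of the modulus of (11) by a sum of two functions. One has squared $L^2$ norm at most $c\|f\|_1$, and the other has $L^1$ norm at most $c\|f\|_1$. Chebyshev's inequality then gives the theorem.

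*Proof of (12).* At most $c\varepsilon^{2-p}$ of the symbols are nonzero at any $\xi\ne0$. By Plancherel's theorem, the left side of (12) is at most $c\varepsilon^{2-p}\sum_\nu\sum_k\|F_k^\nu\|_2^2$.

Let $U_i$ be the cylinder centred at the origin with axis $e_\nu$, half-length $2^{i+3}$ and radius $2^{i+3}\varepsilon$. For $i'\le i$, the convolution of $\kappa^\nu_{ik}(-\,\cdot)$ with $\kappa^\nu_{i'k}$ is supported in $U_i$ and bounded by $2^{-ip}\|\kappa^\nu_{i'k}\|_1$. Moreover $\sum_k\|\kappa^\nu_{i'k}\|_1\le ca_\nu$. Expanding the square and summing over $k$ first, we get

$$\sum_k\|F_k^\nu\|_2^2\le ca_\nu\sum_i\int|G_{i-s}(x)|\Big(2^{-ip}\sum_{i'\le i}\int_{x+U_i}|G_{i'-s}|\Big)dx.$$

The cubes in the inner sum are disjoint and have sides at most $2^{i-s}\le2^i\varepsilon$. Those that meet $x+U_i$ lie in $x+cU_i$, so the expression in parentheses is at most $c\varepsilon^{p-1}$. Thus $\sum_k\|F_k^\nu\|_2^2\le ca_\nu\varepsilon^{p-1}\|f\|_1$, and (12) follows.

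*Proof of (13).* In polar coordinates,

$$\kappa_{ik}^\nu=\int_{E_\nu}\Omega_{i-k}(\theta)\,\mu_{i\theta}\,d\sigma(\theta),$$

where $\mu_{i\theta}$ is the image of the measure $\eta(r)r^{p-1}dr$ under $r\mapsto2^ir\theta$. By (10), it suffices to show that

$$\|(1-P_\nu)(\mu_{i\theta}*f_\Delta)\|_1\le c\varepsilon\|f_\Delta\|_1\tag{14}$$

when $\theta\in E_\nu$ and $\Delta$ has side $2^{i-s}$. By scaling we take $i=0$. The Fourier transform of $\mu_{0\theta}$ is $\psi(\xi\cdot\theta)$ for a fixed Schwartz function $\psi$.

Let $\sum_l\zeta(2^{-l}\xi)=1$ be a smooth dyadic partition of unity on $\xi\ne0$. Let $q_l$ have Fourier transform

$$\zeta(2^{-l}\xi)\Big[1-\chi\Big(\frac{\xi\cdot e_\nu}{\varepsilon\|\xi\|}\Big)\Big]\psi(\xi\cdot\theta).$$

On its support, $|\xi\cdot\theta|\ge\varepsilon\|\xi\|$. After the substitution $\xi\mapsto2^l\xi$, this function and its derivatives up to order $p+1$ are therefore bounded by $c\varepsilon^{-p-2}\min(1,2^{-l})$. Hence

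$$\|q_l\|_1+2^{-l}\|\nabla q_l\|_1\le c\varepsilon^{-p-2}\min(1,2^{-l}).$$

Since $f_\Delta$ has integral zero, the left side of (14) is at most

$$c\varepsilon^{-p-2}\|f_\Delta\|_1\sum_l\min(1,2^{-l})\min(1,2^{l-s})\le c\varepsilon^{-p-2}s2^{-s}\|f_\Delta\|_1=cs\varepsilon^2\|f_\Delta\|_1.$$

As $s\varepsilon\le c$, this proves (14) and the theorem.

**Remark.** For $p\ge2$, conditions (3) and (4) do not imply the existence of an integrable radial majorant. An example is a suitable multiple of $\sum_{j\ge1}j^{-1}2^{-jp}1_{A_j}$, where $A_j$ is a sector of radius $2^j$ and solid angle $1/j$.

## 5. The consistency of the estimates

We treat the ordinary and recursive estimates together. Let $h_{ni}=h(n)$ in the first case and $h_{ni}=h(i)$ in the second. For a function $Z$ of $(X,Y)$, and for $f\in L^1$, write

$$L_n(Z)=\frac1n\sum_{i=1}^nZ_iK_{h_{ni}}(x-X_i),\qquad \mathcal K_nf=\frac1n\sum_{i=1}^nK_{h_{ni}}*f.$$

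Estimates (1) are $L_n(Y)/g(x)$, and estimates (2) are $L_n(Y)/L_n(1)$. Since $h_{ni}\ge h(n)$,

$$EL_n(Z)=\mathcal K_n\big(g\,E\{Z\mid X=\cdot\}\big)(x),\qquad \operatorname{var}L_n(Z)\le\frac{\|K\|_\infty}{nh^p(n)}\,EL_n(Z^2).\tag{15}$$

The next lemma uses random translations, as in Stein (1961).

**Lemma 4.** (spreading a counterexample). *Let $K$ satisfy (3), let $\|M_K\|=\infty$, and let $0<\varepsilon<1$. There are a bounded $f\ge0$ supported in $[0,1]^p$, with $\int f\le\varepsilon$, and a finite set $H\subset(0,\varepsilon)$, such that*

$$\max_{r\in H}K_r*f\ge1/\varepsilon$$

*on $[0,1]^p$ outside a set of measure at most $\varepsilon$.*

**Proof.** Choose $a>0$ and $\tau>0$ with $e^{-a}+4p\tau\le\varepsilon$. Since $\|M_K\|=\infty$, there are $f_0\ge0$ and a set $S$ with

$$M_Kf_0>1/\varepsilon\ \text{ on }S,\qquad (a+1)\|f_0\|_1<\varepsilon|S|.$$

By monotone convergence we may take $S$ bounded and $f_0$ bounded with compact support. Then $K_r*f_0(x)$ is continuous in $r$. After shrinking $S$ slightly, we may therefore restrict the supremum to a finite set $H$. A common dilation puts $H$ in $(0,\varepsilon)$, and puts $S$ and the support of $f_0$ in $[-\tau,\tau]^p$.

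Take $\lceil a/|S|\rceil$ independent points $U_i$, uniform on $[\tau,1-\tau]^p$, and let $f=\sum_if_0(\cdot-U_i)$. Then $\int f\le\varepsilon$, and the required inequality holds on $\bigcup_i(S+U_i)$. A point of $[2\tau,1-2\tau]^p$ is missed by this union with probability at most $e^{-a}$. The expected measure of the uncovered part of the cube is thus at most $\varepsilon$, which proves the lemma.

**Theorem 4.** (criterion for consistency). *Let (3) and (5) hold.*

*(a) If $\|M_K\|<\infty$, then for every distribution such that $X$ has a density and $E|Y|<\infty$, all four estimates converge in probability to $R(x)$ at almost every $x$ with $g(x)>0$.*

*(b) If $\|M_K\|=\infty$, there is a distribution with $Y\in\{0,1\}$ and with a positive density on $[0,1]^p$ for which the following holds at almost every point of this cube. Along one subsequence, depending on the point, estimates (1) tend to infinity and estimates (2) tend to one. Along another, estimates (2) tend to zero. All these limits are in probability.*

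**Proof.** (a) For continuous $f$ with compact support, $K_h*f\to f$ everywhere as $h\to0$. The weak type inequality extends this, almost everywhere, to all $f\in L^1$. Hence $\mathcal K_nf\to f$ almost everywhere; in the recursive case this is a Cesàro limit.

By (5) and (15), for bounded $Z$ we obtain $L_n(Z)\to g(x)E\{Z\mid X=x\}$ in probability at almost every $x$. Apply this to $Z=1$ and to $Z=Y1_{\{|Y|\le k\}}$, $k=1,2,\dots$. For the remainder, (15) gives

$$\limsup_nE\big|L_n(Y1_{\{|Y|>k\}})\big|\le g(x)E\{|Y|1_{\{|Y|>k\}}\mid X=x\}$$

almost everywhere. The right side tends to zero almost everywhere as $k\to\infty$, and (a) follows.

(b) We choose numbers $\varepsilon_j$ inductively, and let $f_j$ and $H_j$ be given by Lemma 4 with $\varepsilon=\varepsilon_j$. Put

$$r_j=\min H_j,\qquad D_j=1+\|K\|_\infty+\sum_{i<j}\|f_i\|_\infty.$$

The requirements are

$$\varepsilon_j\le2^{-j}\min\{1,h(1),r_1^p,\dots,r_{j-1}^p\},\qquad \varepsilon_j\le\frac1{jD_j}.$$

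Let

$$u=\sum_{j\text{ odd}}f_j,\qquad v=1_{[0,1]^p}+\sum_{j\text{ even}}f_j,\qquad c=\Big(\int(u+v)\Big)^{-1}.$$

Define the distribution by $P\{X\in dx,Y=1\}=cu(x)dx$ and $P\{X\in dx,Y=0\}=cv(x)dx$.

By the Borel–Cantelli lemma, for almost every $x$ in the cube and all large $j$, there is $r\in H_j$ with $K_r*f_j(x)\ge jD_j$. Fix such an $x$, and let $n=n_j$ be the largest integer with $h(n)\ge r$. Since $r<\varepsilon_j$, we have $n_j\to\infty$. For $n/2<i\le n$, condition (5) gives

$$r\le h_{ni}\le h(i)\le\beta h(n+1)<\beta r.$$

By (3), $K_{h_{ni}}\ge\beta^{-p}K_r$ for these $i$. Therefore

$$\mathcal K_{n_j}f_j(x)\ge\frac{jD_j}{2\beta^p}.\tag{16}$$

All the bandwidths used at time $n_j$ are at least $r_j$, so

$$\mathcal K_{n_j}(u+v-f_j)(x)\le1+\sum_{i<j}\|f_i\|_\infty+\|K\|_\infty r_j^{-p}\sum_{i>j}\varepsilon_i\le D_j.\tag{17}$$

Let $j\to\infty$ through odd values. By (16) and (17),

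$$EL_{n_j}(Y)\to\infty,\qquad \frac{EL_{n_j}(1-Y)}{EL_{n_j}(Y)}\to0.$$

Since $Y^2=Y$, the variance bound in (15) shows that $L_{n_j}(Y)/EL_{n_j}(Y)\to1$ in probability. By Markov's inequality, $L_{n_j}(1-Y)/EL_{n_j}(Y)\to0$ in probability. Thus estimates (1) tend to infinity and estimates (2) tend to one.

For even $j$ the roles of $Y$ and $1-Y$ are exchanged, and estimates (2) tend to zero. The theorem is proved.

Theorems 2, 3 and 4 together give:

**Theorem 5.** (consistency and inconsistency). *Let the bandwidths satisfy (5).*

*(a) Suppose that $K$ satisfies (3), and that either $p=1$ or (4) holds. If $X$ has a density and $E|Y|<\infty$, then $\hat R_n(x)$, $\tilde R_n(x)$, $\hat S_n(x)$ and $\tilde S_n(x)$ converge in probability to $R(x)$ at almost every $x$ with $g(x)>0$.*

*(b) For each $p\ge2$ there is a symmetric window kernel $K=1_W$, satisfying (3) and not depending on the bandwidths, with the following property. For some distribution with a design density on $[0,1]^p$ and $Y\in\{0,1\}$, at almost every point of the cube none of the four estimates converges in probability to $R(x)$.*

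For $p=1$, condition (4) follows from (3), because monotonicity gives $|x|K(x)\le1$. So the tail condition is automatic on the line, and by (b) it cannot be omitted in any higher dimension.
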